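# On-line set-covering with greedy steps only

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider on-line set-covering when the set-system is too large to be listed. The $n$ ground elements are known, and some of them arrive one at a time. The sets can be reached only through an exact *greedy step*, which takes weights on the elements and returns a set of maximum total weight. Ratio $O(\sqrt n)$ is known to be achievable in this way. We give a randomized algorithm that makes polynomially many greedy steps and has the following guarantee. If the system, with unit costs, admits any $\rho$-competitive on-line algorithm, however slow, then ours has ratio $O(\Lambda^3\exp\sqrt{2\ln n\ln\Lambda})$, where $\Lambda=O(\rho\log^3n)$. This is $n^{o(1)}$ whenever $\rho$ is. For $\rho$ superpolylogarithmic and subpolynomial, we prove that the exponent is asymptotically optimal, even among algorithms that may solve polynomially many monotone off-line optimization problems exactly. The upper bound extends to sets with costs, with the logarithm of the number of sets in place of $\rho$, if the greedy step accepts a bound on the cost. Finally, if the greedy step may err adversarially by a fixed factor, then ratio $\Omega(\sqrt n/\log n)$ is unavoidable with polynomially many steps, even for polylogarithmic $\rho$.

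# 1 Introduction

Consider a family $\mathcal S$ of $m$ sets whose union is a ground set $C$ of $n\ge2$ elements. Off-line, the greedy algorithm covers any part of $C$ within ratio $O(\log n)$ [4]. It needs no list of the sets, only a procedure that finds a set covering as much as possible. It therefore applies to very large families, such as the matchings of a graph or the independent sets of a perfect graph.

In the *on-line* problem, elements arrive successively, and each must be covered at once by irrevocable choices. Alon, Awerbuch, Azar, Buchbinder and Naor [1] achieve competitive ratio $O(\log m\log n)$, but they maintain a weight for every set. Ausiello, Giannakos and Paschos [3] point out the cost of these computations and look for an on-line counterpart of the greedy algorithm. In their model, every arriving element comes with a hint: a set that contains it and covers the most uncovered elements. They prove that following the hints gives ratio $\sqrt n$, and that this order is optimal in their model.

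Their lower bound uses a system that stays hard however much computation is allowed. So it does not tell us whether $\sqrt n$ is the price of *reaching the sets only through greedy choices*. Suppose that a system does admit a good on-line algorithm. How well can one do on it with nothing but the procedure that computes the hints?

We answer this question for algorithms that may call this procedure with element weights of their choice. Among systems whose best ratio is at most $\rho$, the optimal guarantee with polynomially many calls is

$$\exp\Big((1\pm o(1))\sqrt{2\ln n\,\ln\rho}\Big),$$

provided that $\ln\rho=\omega(\ln\ln n)$ and $\ln\rho=o(\ln n)$. Thus exact greedy steps give a subpolynomial ratio on every system that admits one. On the other hand, polynomially many such steps cannot in general recover the ratio of [1].

# 2 Preliminaries

The ground set $C$ is known in advance. An arrival sequence $\Sigma=(\sigma_1,\sigma_2,\dots)$ consists of some elements of $C$, at least one. We denote by $k^*$ the least number of sets that cover $\Sigma$. An algorithm has ratio $r$ if, for every $\Sigma$ fixed in advance, it takes at most $rk^*$ sets in expectation.

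Let $\rho(\mathcal S)$ be the best ratio of a randomized algorithm that knows $\mathcal S$ and has unlimited time. The theorem of [1] gives

$$\rho(\mathcal S)=O(\log m\log n)\qquad(m\ge2).\tag{1}$$

Our algorithms do not know $\mathcal S$. A *greedy step* receives $w:C\to\mathbb N$ and returns the elements of a set $S\in\mathcal S$ maximizing $w(S)=\sum_{e\in S}w(e)$. Only sets that have been returned may enter the cover. The hint of [3] for $\sigma_i$ is the greedy step with weight $n+1$ on $\sigma_i$, weight $1$ on the other uncovered elements, and weight $0$ elsewhere.

This model combines the benchmark of [1] with a stronger form of the access in [3]. In [3] all of $C$ arrives, and free use of greedy steps would then make the problem an off-line one. We allow time and space polynomial in $n$, independently of $m$.

Ratio $O(\sqrt n)$ is easy in our model, and also follows from the universal covers of Jia et al. [10]. First take sets as long as one covers $\sqrt n$ new elements. Then take one set for each uncovered arrival. We know of no earlier $o(\sqrt n)$ guarantee for general systems in this model, even assuming that $\log m$ is polylogarithmic in $n$.

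Throughout, $\log$ is binary, and

$$\ell=\lceil\log n\rceil+1,\qquad \Gamma(x)=\exp\sqrt{2\ln n\,\ln x}.$$

We repeatedly use that a binomial variable $X$ of mean at most $1$ satisfies, for every positive integer $y$,

$$\Pr[X\ge y]\le 1/y!\le2^{1-y}.\tag{2}$$

In Section 3, we present an algorithm, RGREEDY, that knows neither $m$ nor $\rho(\mathcal S)$. It runs in polynomial time whenever the greedy step does, as in the two examples of the introduction. In Section 4, we prove the matching black-box lower bound. Section 5.1 treats sets with costs, the extension proposed at the end of [3] for the model studied there. Section 5.2 shows that approximate greedy steps bring the square root back.

The closest results on optimization oracles concern on-line prediction. Hazan and Koren [8] show that competing with $N$ experts through such an oracle takes time $\tilde\Theta(\sqrt N)$. On a known finite domain, the regret bound of Haghtalab et al. [7] grows polynomially with the size of the domain; see also [2]. Wu [13] considers realizable prediction on $T$ known points with $N=2^{\lfloor T^\beta\rfloor}$ hypotheses. There, polynomially many oracle calls give $\Theta(\sqrt{T\log N})$ mistakes, against $O(\log N)$ without restriction. In covering, as we shall see, the square root can be removed.

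Several of our ingredients are borrowed. Adding imaginary random arrivals before optimizing comes from [11, 7], and restarting at dyadic times follows [9]. Lemma 1 is a compression argument in the spirit of [12]. Lemma 2 adapts the sampling lemma of Clarkson [5] and Gärtner and Welzl [6]. The transversals of Section 4 are modelled on the path-sets of [3].

# 3 A recursive greedy algorithm

As in [3], call an element *critical* if it is uncovered when it arrives. If no set contains $M$ critical elements, then there are fewer than $Mk^*$ of them. Our aim is to enforce such a bound while taking few sets in advance.

This task is given to *guards*. A guard has a domain $D\subseteq C$ and a horizon $T\le2^{\ell-1}$, which is a power of two. It observes the next $T$ critical elements $e_1,\dots,e_T$, whether or not they lie in $D$, and it may be stopped earlier. These elements are distinct. The guard may take sets at each time $t=0,\dots,T-1$, where time $t$ lies after $e_t$ and before the next arrival. Its *load* is the largest number of observed elements of $D$ that lie in one set.

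A guard gives a large weight to a few random elements and weight $1$ to the critical ones. Only a small part of $D$ is then likely to lie in a set of nearly maximum weight. This part is handed to guards of a lower level, which keep the maximum from growing.

Fix positive integers $d$ and $b$. We use $b=1$ except in Section 5.1. Put

$$\lambda=2\ell^2d,\qquad N_j=\lambda^{j(j+1)/2},\qquad M_j=b\,(2\ell d)^j,\qquad P_j=(1+16d^2j)\lambda^j.$$

A guard of level $j$ is meant for $|D|\le N_j$. It will have load less than $M_j$ and take at most $P_jT/M_j$ sets.

At level $0$, $\mathrm{GUARD}_0(D,T)$ does nothing if $T<b$. Otherwise it takes, at time $0$, one set for each element of $D$.

For $j\ge1$, put

$$K=2\ell M_{j-1},\qquad\gamma=\frac K{8T},\qquad\Delta=\frac{\gamma N_{j-1}}{2d},$$

so that $M_j=dK$. At time $0$, $\mathrm{GUARD}_j(D,T)$ first *thins* its domain: while some set contains more than $\Delta$ elements of $D$, it takes that set and deletes its elements from $D$. Deleted elements cannot become critical. If $D$ becomes empty, the guard does nothing more. Otherwise $\Delta\ge1$, and from now on $D$ denotes the thinned domain.

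For a sequence $U$ of elements of $D$, let $U(S)$ be the number of its terms in $S$, and let $U+e$ be $U$ with $e$ appended. Set

$$R_t=D\cap\{e_1,\dots,e_t\},\qquad \mu(U)=\max_{S\in\mathcal S}U(S),\qquad F_t(U)=\max_{S\in\mathcal S}\big(K\,U(S)+|S\cap R_t|\big).$$

Each of these maxima costs one greedy step. We say that $U$ *flags* $e\in D$ at time $t$ if

$$\mu(U)<d\qquad\text{and}\qquad F_t(U)<K(\mu(U)+1)\le F_t(U+e).\tag{3}$$

Let $A_t(U)$ be the set of elements that $U$ flags at some time in $\{0,\dots,t\}$. For fixed $e_1,\dots,e_t$, put

$$q_t(e)=\Pr[e\in A_t(U)],$$

where $U$ consists of $u=\lfloor|D|/\Delta\rfloor$ independent uniform elements of $D$.

Let $h(0)=T$, and for $t>0$ let $h(t)$ be the largest power of two dividing $t$. At each time $t<T$, the guard does the following:

- it estimates every $q_t(e)$ from fresh samples of $U$;
- it lets $H_t$ consist of the elements whose estimate is at least $3\gamma/2$;
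- it starts $\mathrm{GUARD}_{j-1}(H_t,h(t))$, which will observe $e_{t+1},\dots,e_{t+h(t)}$.

Call a run *accurate* if every estimate of every guard has error at most that guard's $\gamma/2$. In an accurate run,

$$\{e:q_t(e)\ge2\gamma\}\subseteq H_t\subseteq\{e:q_t(e)\ge\gamma\}.\tag{4}$$

Let $J$ be the least integer with $N_J\ge n$; it depends on $d$. Algorithm RGREEDY starts with $d=1$ and $T=1$, and repeats the following *phase*:

- start $\mathrm{GUARD}_J(C,T)$;
- for each critical element, take one set containing it;
- if some set contains $M_J$ critical elements of the phase, abort the phase, double $d$ and reset $T=1$;
- otherwise, end the phase after $T$ critical elements and double $T$.

The test for aborting is one greedy step. A phase of horizon $T$ starts only after at least $T-1$ critical elements, so $T\le2^{\ell-1}$ as required. A set that would cover no new element is never actually added. Hence the cover always has at most $n$ sets.

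**Theorem 1.** *Put $d_0=\min\{22\rho(\mathcal S)\ell,\ 3+\log m\}$ and $\Lambda=4\ell^2d_0$. With exact greedy steps, RGREEDY can be implemented in time, and with a number of steps, polynomial in $n$. Its competitive ratio is $O(\Lambda^3\,\Gamma(\Lambda))$.*

The first two lemmas concern a thinned, nonempty domain $D$ and its random sequence $U$. The first one is the only place where $\rho(\mathcal S)$ is used.

**Lemma 1.** *If $d\ge d_0$, then $\Pr[\mu(U)\ge d]\le1/4$.*

**Proof.** Every $U(S)$ is binomial with mean at most $u\Delta/|D|\le1$. If $d\ge3+\log m$, then (2) and a union bound give the claim.

Suppose now that $d\ge22\rho\ell$, where $\rho=\rho(\mathcal S)$. We may assume $u\ge d$. Take a $\rho$-competitive algorithm. By postponing its choices, we may assume that it takes one set for each critical element and none otherwise. It ignores repeated arrivals.

Put $r=\lfloor2\rho\rfloor$. Given the algorithm's random bits, call a sequence of $d$ elements *cheap* if the algorithm takes at most $r$ sets on it. By Markov's inequality, a sequence contained in one set is cheap with probability at least $1/2$.

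Next fix the bits, and draw $d$ independent uniform elements of $D$. If the sequence is cheap, then at some $d-r$ positions the arriving element is already covered by the at most $r$ sets held. These sets cover at most a fraction $r\Delta/|D|\le r/u$ of $D$. So the sequence is cheap with probability at most $2^d(r/u)^{d-r}$.

Count the ordered $d$-tuples of distinct positions of $U$ that carry a cheap sequence. Since $u\le n$, their expected number is at most

$$u^d\,2^d(r/u)^{d-r}\le(2r)^dn^r.$$

For any fixed $U$ with $\mu(U)\ge d$, their expected number is at least $d!/2$. As $d\ge11r\ell$,

$$\Pr[\mu(U)\ge d]\le\frac{2(2r)^dn^r}{d!}\le2\Big(\frac{2\mathrm er}{d}\Big)^dn^r\le2^{1-d+r\ell}\le\frac14.\qquad∎$$

**Lemma 2.** *For any $d$ and any fixed $e_1,\dots,e_t$, we have $\sum_{e\in D}q_t(e)\le2d\Delta$.*

**Proof.** Let $Z=(z_1,\dots,z_{u+1})$ be a sequence in $D$, and let $Z_{-i}$ omit its $i$th term. Call $i$ *essential* if $z_i\in A_t(Z_{-i})$. We claim that at most $2d$ indices are essential.

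Let $i$ be essential and put $v=\mu(Z_{-i})+1$. By (3), $v\le d$, and for some $s\le t$,

$$F_s(Z_{-i})<Kv\le F_s(Z).$$

Removing a term lowers $\mu$ by at most one. Hence $v\in\{\mu(Z),\mu(Z)+1\}$ and $\mu(Z)\le d$.

Let $s_v$ be the first time at which $F_{s_v}(Z)\ge Kv$, and fix a set $S_v$ attaining this maximum. This choice depends on $Z$ and $v$ only. Since $s_v\le s$, we have $F_{s_v}(Z_{-i})<Kv$. So removing $z_i$ lowers the weight of $S_v$, which means that $z_i\in S_v$. There are at most two sets $S_v$, and each contains at most $\mu(Z)\le d$ terms of $Z$. This proves the claim.

Now let the terms of $Z$ be independent and uniform. By symmetry,

$$\frac1{|D|}\sum_{e\in D}q_t(e)=\Pr[u+1\text{ is essential}]\le\frac{2d}{u+1}\le\frac{2d\Delta}{|D|}.\qquad∎$$

**Lemma 3.** *In an accurate run, if $|D|\le N_j$, then $\mathrm{GUARD}_j(D,T)$ and all the guards below it take at most $P_jT/M_j$ sets.*

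**Proof.** At level $0$, at most one set is taken, and only if $T\ge b=M_0$.

Let $j\ge1$. Thinning takes at most

$$\frac{N_j}\Delta=\frac{16d\lambda^jT}K=16d^2\lambda^j\frac T{M_j}$$

sets. By (4) and Lemma 2, $|H_t|\le2d\Delta/\gamma=N_{j-1}$, so induction applies to the guards of level $j-1$. Their horizons satisfy

$$\sum_{t<T}h(t)=T\Big(1+\frac{\log T}2\Big)\le\ell T.\tag{5}$$

Together they take at most $P_{j-1}\ell T/M_{j-1}=\lambda P_{j-1}T/M_j$ sets. Finally, $16d^2\lambda^j+\lambda P_{j-1}=P_j$. ∎

**Lemma 4.** *In an accurate run, if $d\ge d_0$, then the load of $\mathrm{GUARD}_j(D,T)$ is less than $M_j$.*

**Proof.** At level $0$, either $T<b$ or the load is zero. Let $j\ge1$, and assume that the thinned domain is nonempty. Fix the entire run, and draw a new sequence $U$ for the analysis only.

Call an observed element $e_s\in D$ *missed* if $e_s\in A_t(U)\setminus H_t$ for some $t<s$. If $e_s$ belongs to every such $H_t$, it cannot be missed. Otherwise, let $t<s$ be the last time with $e_s\notin H_t$. The sets $A_t(U)$ increase with $t$, so $e_s$ can be missed only if $e_s\in A_t(U)$. By (4), this has probability less than $2\gamma$.

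The expected number of missed elements is thus at most $2\gamma T=K/4$. By Markov's inequality and Lemma 1, we can fix a sequence $U$ with $\mu=\mu(U)<d$ and fewer than $K/2$ missed elements. We claim that, at all times,

$$F_t(U)<K(\mu+1).\tag{6}$$

Suppose that (6) first fails at time $t_1$, and let $S$ attain $F_{t_1}(U)$. The weight $K\,U(S)+|S\cap R_t|$ starts at $K\mu$ or less and grows in unit steps. So it equals $K\mu$ at some time $t_0<t_1$. It follows that $S\cap D$ contains $K$ of the elements $e_{t_0+1},\dots,e_{t_1}$. Moreover, (6) holds at time $t_0$, so $U$ flags every element of $S\cap D$ at that time. Hence

$$S\cap D\subseteq A_t(U)\qquad\text{for all }t\ge t_0.\tag{7}$$

Starting from $t_0$ and repeatedly replacing $t$ by $t+h(t)$, we partition $(t_0,T]$ into at most $\ell$ intervals $(t,t+h(t)]$. Consider an element of $S\cap D$ observed in such an interval. By (7), it is either in $H_t$ or missed. By induction, each interval has fewer than $M_{j-1}$ elements of the first kind. Therefore

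$$K<\ell M_{j-1}+K/2=K,$$

a contradiction. So (6) holds, and every set has fewer than $K(\mu+1)\le Kd=M_j$ elements in $R_t$. ∎

**Proof of Theorem 1.** The choice of $J$ gives $\lambda^{J(J-1)/2}<n$. Consequently,

$$1\le J\le\ell,\qquad\lambda^{J-1}<n,\qquad\lambda^{J-1}\le\Gamma(\lambda).\tag{8}$$

No phase is aborted once $d\ge n$, so there are $O(\ell^2)$ phases. By (5), the guards $i$ levels below the top have total horizon at most $\ell^iT$. By (8), $\ell^i\le\ell\lambda^{J-1}<\ell n$. So only polynomially many estimates are made.

Always $\gamma\ge1/(4n)$. By Hoeffding's inequality, $O(n^2\log n)$ fresh samples per estimate make the run accurate with probability at least $1-n^{-3}$. Each sample is processed with polynomially many greedy steps. This proves the bounds on time and steps. Inaccurate runs contribute less than $1$ to the expected size of the cover.

Consider an accurate run and one value of $d$. Let its phases have horizons $1,2,\dots,T$. If $T>1$, the phase of horizon $T/2$ was completed with fewer than $M_J$ of its critical elements in any one set. Hence $T\le2M_Jk^*$, and this also holds for $T=1$. So the horizons sum to at most $4M_Jk^*$.

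By Lemma 3 and $M_J\le P_J$, these phases take at most

$$4M_Jk^*\Big(1+\frac{P_J}{M_J}\Big)\le8P_Jk^*$$

sets. By (8),

$$\ell^2P_J\le17\ell^3d^2\lambda^J\le17\lambda^3\,\Gamma(\lambda).\tag{9}$$

By Lemma 4, no phase is aborted once $d\ge d_0$. Thus $d<2d_0$ and $\lambda<\Lambda$ throughout. The bound (9) grows at least geometrically as $d$ doubles, and summing it completes the proof. ∎

**Corollary 1.** *On any class of systems with $\rho(\mathcal S)=n^{o(1)}$, RGREEDY has competitive ratio $n^{o(1)}$.*

# 4 A lower bound for all monotone off-line queries

We now give the algorithm much more than greedy steps. An *off-line query of size $q$* is a linear order on the $q$-tuples of subsets of $C$ that extends coordinatewise inclusion. Its answer is the greatest tuple in $\mathcal S^q$.

Any objective that cannot decrease when a set is enlarged defines such a query, if ties are broken by the binary value of the indicator vectors. A greedy step is a query of size $1$. Maximum coverage of a given $X\subseteq C$ by $q$ sets is a query of size $q$. By trying all $q\le n$, one obtains an optimal cover of $X$.

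An algorithm has *budget* $Q$ if the sizes of its queries always sum to at most $Q$. Its other computations are unrestricted. As before, it takes only sets that have occurred in answers. This is no real restriction, since one greedy step turns a correctly guessed set into a returned superset.

**Theorem 2.** *Let $L\ge2$ and $J\ge1$ be integers, and let $Q\ge n\ge L^{J(J+3)/2}$. For every randomized on-line algorithm with budget $Q$, there are a system with $\log m=O(JL\log Q)$ and an arrival sequence with $k^*=1$ on which the algorithm takes*

$$\Omega\Big(\frac{L^{J-1}}{J\log Q}\Big)$$

*sets in expectation.*

**Proof.** We build a random instance in which each part of the future is hidden among decoys that look exactly like it.

*The ground set.* Take a complete ordered $L$-ary tree of height $J$. It has $\nu\le2L^J\le n$ nodes. To a node $v$ of height $h$, associate a grid $G_v=X_v\times\{1,\dots,L^h\}$. Its set of columns $X_v$ is a single point if $v$ is a leaf. Otherwise, $X_v$ is the disjoint union of the grids of the children of $v$.

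The grid size is multiplied by $L^{h+1}$ in passing from height $h-1$ to height $h$. So the grid of the root has $L^{J(J+3)/2}\le n$ cells.

A *transversal* of $v$ is a map $X_v\to\{1,\dots,L^h\}$. Put $W=4nQ$. Independently for every node, draw $W+1$ independent uniform transversals $\pi_v^0,\dots,\pi_v^W$. The first is the *true* one, and the others are *decoys*.

Embed the grid of the root in $C$ by a fixed injection. If $G_v$ is embedded by $\varphi_v$, embed the grid of each child $v'$ by $\varphi_{v'}(x)=\varphi_v(x,\pi_v^0(x))$. Set

$$E_v=\varphi_v(G_v),\qquad B_v^i=\{\varphi_v(x,\pi_v^i(x)):x\in X_v\}.$$

The sets $E_{v'}$ of the children of $v$ partition $B_v^0$. For a leaf $v$, the set $E_v$ is a singleton $\{\sigma_v\}$.

*The arrivals and the sets.* Open the nodes in preorder, and let $\sigma_v$ arrive when the leaf $v$ is opened. At *stage* $s\in\{0,\dots,\nu\}$, the first $s$ nodes are open. Let $R_s$ be the set of elements that have arrived by then.

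The *frontier* $\Phi_s$ consists of the unopened nodes all of whose proper ancestors are open. It has at most $JL$ nodes. The sets $E_v$ with $v\in\Phi_s$ are disjoint from each other and from $R_s$.

Let $\mathcal S_s$ consist of all sets

$$R_s\cup\bigcup_{v\in\Phi_s}B_v^{i_v},\qquad 1\le i_v\le W.\tag{10}$$

The system $\mathcal S$ consists of the singletons and of the sets of $\mathcal S_0,\dots,\mathcal S_\nu$. It contains $R_\nu$, so $k^*=1$. Also $m\le n+(\nu+1)W^{JL}$, which gives the bound on $\log m$.

*An auxiliary run.* Let $\mathcal G_s$ consist of the singletons and of the sets (10) for the stages $s'\le s$, where we additionally allow $i_v=0$ for the nodes $v$ that are still unopened at stage $s$. These families have two properties.

(a) *Every set of $\mathcal S$ is contained in a set of $\mathcal G_s$.* Only a set of $\mathcal S_{s'}$ with $s'>s$ needs an argument. For each $v\in\Phi_s$ that is still unopened at stage $s'$, keep its index $i_v$. For every other $v\in\Phi_s$, everything contributed by the subtree of $v$ lies in $B_v^0$, so choose $i_v=0$.

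(b) *While $v$ is unopened, permuting $\pi_v^0,\dots,\pi_v^W$ changes neither $\mathcal G_s$, nor $E_v$, nor the past arrivals.* Indeed, the embedding of a node depends only on the true transversals of its proper ancestors. The transversals of $v$ are used symmetrically in $\mathcal G_s$ if $v\in\Phi_s$, and are not used otherwise.

In the auxiliary run, a query made at stage $s$ is answered from $\mathcal G_s$ instead of $\mathcal S$. The run is cut off if it would exceed the budget.

Let $Y_v$ be the collection of traces $S\cap E_v$ of the sets $S$ returned while $v$ is in the frontier. Then $|Y_v|\le Q$. Call an index $i\in\{0,\dots,W\}$ *exposed at $v$* if $B_v^i\in Y_v$ and $B_v^i$ differs from all the other $B_v^{i'}$. At most $Q$ indices are exposed at $v$. By (b), all indices are equally likely to be exposed. Hence the probability that $0$ is exposed at some node is at most $nQ/(W+1)<1/4$.

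Suppose that $0$ is exposed nowhere. If a returned set uses $i_v=0$, then its trace on $E_v$ is $B_v^0$, so $B_v^0$ coincides with a decoy. Thus every set returned at stage $s$ is a singleton or belongs to some $\mathcal S_{s'}$ with $s'\le s$. By (a), every answer is at least as great as every tuple from $\mathcal S$, so it is the correct answer for $\mathcal S$. The auxiliary run is then the real run.

*Counting.* For a node $v$ of height $h$, exactly $L^h$ arrivals lie in $E_v$. They occupy distinct columns, and they do not depend on the decoys. So for $i\ge1$, the variable $|B_v^i\cap R_\nu|$ is binomial with mean $1$. Put $y=\lceil\log(8nW)\rceil=O(\log Q)$. By (2), with probability at least $3/4$, no decoy contains $y$ arrivals.

Both good events hold with probability at least $1/2$. In that case, a set taken at stage $s$ contains at most $JLy$ elements that arrive after stage $s$. It can also serve the one element, if any, that arrives at stage $s$. There are $L^J$ arrivals, so the algorithm takes at least $L^J/(1+JLy)$ sets. Averaging over the instance completes the proof. ∎

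**Corollary 2.** *Let $x=x(n)$ satisfy $\ln x=\omega(\ln\ln n)$ and $\ln x=o(\ln n)$. On the systems with $\rho(\mathcal S)\le x$, the best ratio achievable with polynomially many exact greedy steps is*

$$\exp\Big((1\pm o(1))\sqrt{2\ln n\,\ln x}\Big).$$

*The same holds for off-line queries with polynomial budget, and for the systems with $\log m\le x$. If instead $x=\log^cn$ for a constant $c\ge4$, the best ratio is $\exp\Theta(\sqrt{\log n\log\log n})$.*

**Proof.** In the first range, Theorem 1 applies with $\Lambda\le x^{1+o(1)}$, and $x=\Gamma(x)^{o(1)}$. This gives the upper bound.

For the lower bound, apply Theorem 2 with

$$L=\lfloor x/\log^3n\rfloor,\qquad J=\big\lfloor\sqrt{2\ln n/\ln L}-3/2\big\rfloor.$$

Then $L^{J(J+3)/2}\le n$ and $\log m=O(L\log^{3/2}n)$. By (1), $\rho(\mathcal S)=O(L\log^{5/2}n)$. Both $\log m$ and $\rho(\mathcal S)$ are therefore at most $x$ for large $n$. The ratio is

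$$\Omega\Big(\frac{\Gamma(L)}{L^{7/2}\log^{3/2}n}\Big)=\Gamma(x)^{1-o(1)}.$$

For $x=\log^cn$, the same choices give $\ln\Lambda=\Theta(\ln\ln n)$ and $\ln L=\Theta(\ln\ln n)$. ∎

# 5 Related on-line models

## 5.1 Sets with costs

Suppose that every set has a positive integer cost $c(S)\le c_{\max}$, and that the total cost is to be minimized. A *bounded greedy step* receives $w$ and a number $\beta$. It returns a heaviest set among those of cost at most $\beta$, if there is one. Here we assume that $m$, or an upper bound used in its place, is known.

**Proposition 1.** *With exact bounded greedy steps, there is a randomized algorithm of ratio $O(\lambda^3\,\Gamma(\lambda))$, where $\lambda=2\ell^2(3+\lceil\log m\rceil)$. Its running time is polynomial in $n$ and $\log c_{\max}$.*

**Proof.** The *class* of an element is the least integer $a\ge0$ such that it lies in a set of cost at most $2^a$. Bounded greedy steps determine the classes. We treat each class $C_a$ separately, starting when its first element arrives and before serving that element. Let $\mathrm{opt}_a$ be the optimal cost of covering the arrivals in $C_a$.

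Fix $d=3+\lceil\log m\rceil$, choose $J$ as in Section 3, and put $M=(2\ell d)^J$. Use phases of horizons $T=1,2,4,\dots$. In each phase, and for each $i=0,\dots,\ell-1$, run $\mathrm{GUARD}_J(C_a,T)$ with $b=2^i$ on the family of sets of cost at most $2^{a+i}$. Cover each critical element by a set of cost at most $2^a$.

Lemmas 3 and 4 apply to each of these families. In an accurate run, a phase costs at most

$$2^aT+\sum_{i<\ell}2^{a+i}\frac{P_JT}{2^iM}=2^aT\Big(1+\frac{\ell P_J}M\Big).$$

A set $S$ that meets $C_a$ has cost in $(2^{a+i-1},2^{a+i}]$ for some $i\ge0$. It contains fewer than $2^iM\le2Mc(S)/2^a$ critical elements of the phase. This follows from Lemma 4 if $i<\ell$, and from $T<2^\ell$ otherwise.

A completed phase therefore satisfies $2^aT\le2M\,\mathrm{opt}_a$. Also $\mathrm{opt}_a>2^{a-1}$. Summing over the phases, the class costs $O(\ell P_J)\,\mathrm{opt}_a$. An inaccurate run costs at most $n2^{a+\ell}$ and has probability at most $n^{-3}$, so it adds $O(\mathrm{opt}_a)$ to the expectation.

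Let $\mathrm{opt}$ be the overall optimum, and let $a^*$ be the highest class that occurs. Then $\mathrm{opt}>2^{a^*-1}$ and $\mathrm{opt}_a\le\min\{\mathrm{opt},n2^a\}$. Hence $\sum_a\mathrm{opt}_a=O(\ell)\,\mathrm{opt}$. The ratio is $O(\ell^2P_J)$, and (9) applies. ∎

## 5.2 Approximate greedy steps

We return to unit costs. For $0<\epsilon<1$, an *$\epsilon$-approximate greedy step* may return any set whose weight is at least $1-\epsilon$ times the maximum. The choice is adversarial and may depend on the history. For fixed $\epsilon$, the simple algorithm of Section 2 still has ratio $O(\sqrt n)$. With polynomially many steps this is now almost optimal, even on systems whose best ratio is polylogarithmic by (1).

**Proposition 2.** *Let $n$ be a square and $Q\ge n$. Consider a randomized algorithm that makes at most $Q$ greedy steps, all $\epsilon$-approximate. There are a system with $\log m=O(\epsilon^{-2}\log Q\log n)$, valid answers to the steps, and an arrival sequence with $k^*=1$, on which it takes $\Omega(\epsilon^2\sqrt n/\log Q)$ sets in expectation.*

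**Proof.** Put $q=\sqrt n$, $p=\lceil2/\epsilon\rceil$ and $g=p\lceil\log(4Q)\rceil$. We may assume $pg\le q$, since otherwise the bound is trivial. In particular, $6p\le q$.

View $C$ as a $q\times q$ grid. Let $\sigma_t$ be uniform in column $t$, independently for $t=1,\dots,q$, and put $R_t=\{\sigma_1,\dots,\sigma_t\}$. Let $\mathcal S_t$ consist of all unions of $R_t$, of $6p$ rows, and of at most $pg$ further elements. Take $\mathcal S=\mathcal S_0\cup\dots\cup\mathcal S_q$. It has the required size, and $k^*=1$.

Consider the run in which every step made after exactly $t$ arrivals returns a heaviest set of $\mathcal S_t$, with a fixed rule for ties. The weights $w$ of such a step are independent of the future arrivals. Let $V$ be the weight of the answer. We show that the answer is valid with probability at least $1-1/(4Q)$. This is clear if $V=0$, so let $V>0$.

Let $G$ consist of the $g$ heaviest elements. Since $w(G)\le V$, every other element weighs at most $V/g$. Since any $6p$ rows weigh at most $V$, we have $w(C)\le qV/(6p)$. So the total weight $X$ of the future arrivals outside $G$ has mean at most $V/(6p)$.

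By the Chernoff bound, a sum of independent $[0,1]$-valued variables reaches $z$ with probability at most $2^{-z}$ whenever $z$ is at least six times its mean. Applied to $gX/V$, this gives

$$\Pr[X\ge V/p]\le2^{-g/p}\le1/(4Q).$$

Take any set of $\mathcal S$ and remove the future arrivals outside $G$. What remains lies in the union of $R_t$, of $6p$ rows, and of at most $pg+g$ further elements. Keeping only the $pg$ heaviest of these further elements leaves a set of $\mathcal S_t$. So this union weighs at most $(1+1/p)V$. If $X<V/p$, every set of $\mathcal S$ therefore weighs at most $(1+2/p)V\le(1+\epsilon)V$, and the answer is valid.

Hence, with probability at least $3/4$, all answers are valid. If one would not be, the adversary answers exactly from then on. By (2), with probability at least $3/4$, no row contains $\lceil\log(8q)\rceil$ arrivals. When both events hold, each returned set contains at most

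$$pg+6p\lceil\log(8q)\rceil=O(\epsilon^{-2}\log Q)$$

elements that have not yet arrived. There are $q$ arrivals, and we conclude as in Theorem 2. ∎

# 6 Conclusions

For unit costs, polynomially many exact greedy steps give a subpolynomial competitive ratio whenever any on-line algorithm does. In the first range of Corollary 2, we have determined the best ratio up to a factor $1+o(1)$ in the exponent, and no stronger monotone off-line query improves it. With approximate steps, the ratio $\sqrt n$ of Ausiello, Giannakos and Paschos reappears, up to a logarithmic factor.

Several questions remain. When $\rho(\mathcal S)=n^\alpha$ for a fixed $\alpha>0$, our bounds leave a polynomial gap. RGREEDY is randomized and uses weights other than $0$ and $1$, and we do not know whether either feature is necessary.
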